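# A Short Proof of the Forward-Backward Duality for the Per-Layer Gradient of Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomly initialized ReLU network, the Jacobian with respect to one layer can be studied through the forward pass of a smaller network. This duality is the main theorem of *The Effect of Residual Architecture on the Per-Layer Gradient of Deep Networks*. It consists of an identity for the mean and two bounds on the variance. We prove the identity and the upper bound in full generality, using only a sign flip at a single neuron and the variance of a quadratic form. The lower bound is false as printed, already for one neuron. The same argument proves it with a corrected constant that does not depend on depth. We also find the best universal constant for vanilla networks and DenseNets, and show that ResNets have none.

## 1 Introduction

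Whether a deep network can be trained depends in part on how much its gradients fluctuate at initialization. These fluctuations are awkward to compute, because the backward pass uses both the weights and the ReLU gates, and the gates are functions of the weights.

The paper named in the abstract, cited below as [ERA], reduces the computation to a forward pass. Fix an input $y^0$. Let $J^k$ be the Jacobian of the output $y^L$ with respect to the weight matrix $W^k$. Let $y^L_{(k)}$ be the output after all connections that bypass $W^k$ are deleted. Write

$$X=\|J^k\|^2,\qquad Y=\|y^L_{(k)}\|^2, \tag{1}$$

and let $c_2,c_4$ be the second and fourth moments of an entry of $W^k$. Thm. 1 of [ERA] asserts that, in vanilla networks, ResNets and DenseNets,

$$\mathbb E X=\frac{\mathbb E Y}{c_2},\qquad \frac{\operatorname{var}Y}{c_4}\le \operatorname{var}X\le \frac{\operatorname{var}Y}{c_2^2}. \tag{2}$$

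**The lower bound in Eq. 2 is false.** Take one neuron $y=\max(w,0)$, with input $1$ and a centered Gaussian weight $w$. Then $X=\mathbf 1_{w>0}$ has variance $1/4$, whereas

$$\frac{\operatorname{var}Y}{c_4}=\frac{c_4/2-c_2^2/4}{c_4}=\frac5{12}.$$

The rest of Eq. 2 has a simple explanation. After the gates are replaced by fair coins, the two quantities become $X=\|A\|^2$ and $Y=\|A\omega\|^2$. Here $\omega$ lists the entries of $W^k$, and the matrix $A$ is independent of $\omega$. Thus $c_2X$ is a conditional expectation of $Y$, so it has the same mean and no larger variance.

This paper contributes the following. (i) We give a short, self-contained proof of the identity and the upper bound, for all architectures at once. (ii) The same proof gives two correct forms of the lower bound, one for second moments and one for variances. (iii) We determine how far the printed lower bound can be repaired with a universal constant. The entire proof of (i) and (ii) is in Secs. 7.1 and 7.2.

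## 2 Related Work

The proof in [ERA] expands second and fourth moments over pairs and quadruples of paths. Three propositions are used to decide which terms survive and to factorize them across layers. A lemma then compares the full and reduced networks, and the surviving terms are compared case by case. The incorrect bound appears in its Eq. 51, where a comparison of second moments of $X$ and $Y$ is restated for variances. The squared means being subtracted are in the ratio $c_2^2$, so this step is valid for the upper bound only.

Littwin, Galanti & Wolf (2021) give the closest later result. For Gaussian weights and a scalar output, they state the duality for second moments, which is the corresponding case of Thm. 1(b) below. Their treatment is also based on paths, and includes a separate theorem comparing moments in the full and reduced networks. Hanin & Nica (2020b) estimate moments of the parameter gradient in vanilla networks by counting quadruples of paths. Our proof takes no moments of path sums and needs no factorization across layers.

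The idea of using sign symmetry to replace gates by coins comes from Hanin & Nica (2020a, Prop. 2); see also Bahri et al. (2023, Prop. 5.2). Hanin and Nica treat the layer-to-layer Jacobian of a vanilla network, using two auxiliary families of random signs and an induction over layers. Lem. 1 is a version of their idea for general graphs, proved by flipping one neuron at a time. The flip is the gauge transformation familiar from spin glasses.

Such a lemma needs a hypothesis on the architecture. Li, Nica & Roy (2021) find biased and correlated activations when the ReLU acts directly on the residual stream. That architecture lies outside both [ERA] and our hypotheses.

Our other ingredient, the mean and variance of a random quadratic form, is classical and underlies the trace estimator of Hutchinson (1989). What is new here is the use of these two ingredients to exhibit the duality as a conditional expectation. Both are proved below.

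## 3 Preliminaries and Notations

A network $\mathcal N$ is a finite directed acyclic graph of units. The input units emit the coordinates of a fixed unit vector $y^0$. Every other unit $v$ forms

$$h_v=\sum_{u\to v}w_{uv}\,y_u. \tag{3}$$

A linear unit emits $y_v=h_v$. A ReLU unit emits $y_v=\phi(h_v)=z_vh_v$, where the *gate* $z_v$ is $1$ if $h_v>0$ and $0$ if $h_v<0$. If $h_v=0$, the gate is an independent fair coin. The output units have no outgoing edges, and their values form $y^L$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We assume:

- **(H1)** The weights are independent and have finite fourth moments. Every weight entering or leaving a ReLU unit has a symmetric distribution.
- **(H2)** No path contains two edges of $W^k$. The weights of $W^k$, collected in a vector $\omega$, are i.i.d. and symmetric, with moments $c_2>0$ and $c_4$.

We set $\kappa=\max(c_4,3c_2^2)$. For Gaussian weights, $\kappa=c_4$.

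**Multi Pathway Architectures.** The vanilla, residual and densely connected networks of [ERA] are, respectively,

$$y^l=\phi(W^{l\top}y^{l-1}),\qquad y^l=y^{l-1}+W^{lm\top}\phi(\cdots\phi(W^{l1\top}y^{l-1})),\qquad y^l=\phi\Big(\sum_{l'<l}W^{ll'\top}y^{l'}\Big). \tag{4}$$

The last two have constant width, and $m\ge2$. Each matrix has i.i.d. symmetric entries, and the blocks $W^{ll'}$ of one dense layer share a distribution. In a ResNet, $W^k$ is any one matrix of branch $k$. In a DenseNet, it is either the whole matrix of layer $k$ or one of its blocks.

All three satisfy (H1) and (H2). In particular, a skip edge of a ResNet has the constant weight $1$, but it does not touch a ReLU unit.

A concatenated ReLU unit sends $z_vh_v$ along some outgoing edges and $(1-z_v)h_v$ along the others. If such units are counted as ReLU units, the proofs of Lem. 1 and Thm. 1(a,b) apply unchanged.

**Frozen networks.** Let $U$ be the set of ReLU units, and let $g\in\{0,1\}^U$. The *frozen network* uses the gates $g$ regardless of the signs of the $h_v$. We denote its values by $h_v(w,g)$ and $y^L(w,g)$, and put

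$$J(w,g)=\frac{\partial y^L(w,g)}{\partial\omega},\qquad J^k=J(w,z). \tag{5}$$

This $J^k$ is the Jacobian computed by backpropagation, as in Eq. 14 of [ERA].

**Ties.** If the random weights have no atoms, the coins at $h_v=0$ are immaterial. Indeed, each of the finitely many polynomials $h_v(\cdot,g)$ is either identically zero or almost surely nonzero. Almost surely, then, all their signs are constant near $w$. The true output therefore equals $y^L(\cdot,z)$ near $w$, and $J^k$ is its ordinary derivative. With atoms, the derivative may not exist, and the coin supplies the sign symmetry of the gates that is assumed in Prop. 1 of [ERA].

## 4 Forward-Backward Norm Propagation Duality

We first recall the network that appears on the forward side of the duality.

**Definition 1.** *The reduced network $\mathcal N_{(k)}$ results from deleting the connections that bypass $W^k$, so that its input-output paths are exactly those of $\mathcal N$ that use $W^k$. It computes its own gates, and its output is $y^L_{(k)}$.*

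In a vanilla network nothing is deleted. In a ResNet one deletes the skip connection of block $k$. In a DenseNet one deletes the blocks $W^{ll'}$ with $l'<k<l$, and also the other blocks of layer $k$ if $W^k$ is a single block.

In a general graph, one deletes every edge that lies on no input-output path through $W^k$. A remaining input-output path that avoided $W^k$ would contain a unit that both precedes and follows $W^k$, which (H2) forbids.

The two networks usually have different gates. The following lemma lets us give them the same ones. To *flip* a ReLU unit means to negate all weights entering it and all weights leaving it.

**Lemma 1.** *Assume (H1). Let $F(w,g)\ge0$ be a measurable function that, for every fixed $g$, is unchanged by flipping any one ReLU unit. Let $\xi$ be uniform on $\{0,1\}^U$ and independent of $w$. Then*

$$\mathbb E\,F(w,z)=\mathbb E\,F(w,\xi). \tag{6}$$

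Applying the lemma once to each network gives the duality.

**Theorem 1.** *Assume (H1) and (H2), and let $X,Y$ be as in Eq. 1.*

*(a) The identity and the upper bound of Eq. 2 hold:*

$$\mathbb E X=\frac{\mathbb E Y}{c_2},\qquad \operatorname{var}X\le\frac{\operatorname{var}Y}{c_2^2}.$$

*(b) The second moments satisfy*

$$\frac{\mathbb E Y^2}{\kappa}\le\mathbb E X^2\le\frac{\mathbb E Y^2}{c_2^2}.$$

*(c) In each architecture of Eq. 4, with $n$ the width of layer $k$,*

$$\operatorname{var}X\ge\frac{\operatorname{var}Y}{\kappa+n(\kappa-c_2^2)}.$$

None of these constants involves $L$ or $m$. At fixed width and weight distribution, the two variances therefore have the same order of growth in depth. This is the purpose for which [ERA] uses the duality. We do not revisit its estimates for the forward pass.

The proof also shows that $\|J^k\|$ has the same distribution in $\mathcal N$ and in $\mathcal N_{(k)}$, since the two networks have the same frozen Jacobian.

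## 5 The Case of the Lower Bound

The constant in Thm. 1(c) depends on the width. We now ask whether it can be replaced by a function of $c_2$ and $c_4$ alone. This section is not needed for Thm. 1.

### 5.1 Vanilla and densely connected networks

**Theorem 2.** *In a vanilla network or a DenseNet,*

$$\operatorname{var}X\ge\frac{\operatorname{var}Y}{2\kappa-c_2^2}. \tag{7}$$

*For every distribution of the entries of $W^k$, the denominator $2\kappa-c_2^2$ is the smallest that is valid for all these networks. The same is true of $\kappa$ in Thm. 1(b).*

Since $2\kappa-c_2^2>c_4$, the printed bound has a counterexample for every weight distribution. For Gaussian weights, its denominator $3c_2^2$ must be replaced by $5c_2^2$.

### 5.2 Residual networks

**Theorem 3.** *Consider a ResNet of width $n$ with $m=2$, in which the entries of $W^{l1}$ and $W^{l2}$ are centered Gaussians with variances $2\alpha/n>0$ and $1/n$. Take $W^k=W^{11}$, and let $\rho=c_2^2\operatorname{var}X/\operatorname{var}Y$. Then $\rho<1/3$ for all $n,L,\alpha$, and*

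$$\lim_{L\to\infty}\lim_{n\to\infty}\rho=\frac{\alpha}{4+7\alpha}. \tag{8}$$

The printed bound says that $\rho\ge1/3$, so here it fails at every width and depth. Letting $\alpha\to0$ shows that no positive universal constant can replace $1/3$.

## 6 Conclusions

The duality rests on two facts: a sign flip makes each gate behave as a fair coin, and a frozen reduced network is linear in $W^k$. Together they show that $c_2\|J^k\|^2$ is, in distribution, a conditional expectation of $\|y^L_{(k)}\|^2$. The identity for the mean and the upper bound on the variance follow at once. The lower bound holds in the corrected forms of Thms. 1 and 2.

## References

[ERA] *The Effect of Residual Architecture on the Per-Layer Gradient of Deep Networks.* Manuscript.

Y. Bahri, B. Hanin, et al. Les Houches lectures on deep learning at large & infinite width. arXiv:2309.01592, 2023.

B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 2020a. arXiv:1812.05994.

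B. Hanin and M. Nica. Finite depth and width corrections to the neural tangent kernel. *ICLR*, 2020b. arXiv:1909.05989.

M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics – Simulation and Computation*, 1989.

M. Li, M. Nica and D. M. Roy. The future is log-Gaussian: ResNets and their infinite-depth-and-width limit at initialization. *NeurIPS*, 2021. arXiv:2106.04013.

E. Littwin, T. Galanti and L. Wolf. On random kernels of residual architectures. *UAI*, 2021. arXiv:2001.10460.

## 7 Proofs

### 7.1 Proof of Lemma 1

In a frozen network, flipping $v$ negates $h_v$ and what $v$ emits. No other unit changes, because the outgoing weights of $v$ are negated too.

Let $\theta_v(w,g)$ be $1$, $\frac12$ or $0$ according as $(2g_v-1)h_v(w,g)$ is positive, zero or negative. Revealing the gates in topological order gives $\mathbb P(z=g\mid w)=\prod_{v\in U}\theta_v(w,g)$. Hence

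$$\mathbb E\,F(w,z)=\sum_g\mathbb E\Big[F(w,g)\prod_{v\in U}\theta_v(w,g)\Big]. \tag{9}$$

Flipping $v$ preserves the distribution of $w$, turns $\theta_v$ into $1-\theta_v$, and fixes every other factor. Averaging the flipped and unflipped expressions therefore replaces $\theta_v$ by $\frac12$. Doing so for each $v$ leaves $2^{-|U|}\sum_g\mathbb E\,F(w,g)=\mathbb E\,F(w,\xi)$. ∎

### 7.2 Proof of Theorem 1

Each output of a frozen network is a sum over input-output paths, and a path uses at most one entry of $\omega$. So the output is affine in $\omega$, and its linear part collects the paths of the reduced network:

$$y^L_{(k)}(w,g)=J(w,g)\,\omega,\qquad\text{where } J(w,g)\text{ does not involve }\omega. \tag{10}$$

A flip changes only signs of weights and of frozen outputs, and hence only signs of entries of $J(w,g)$. Lem. 1 therefore applies in $\mathcal N$ to every nonnegative function of $\|J(w,g)\|$. It also applies in $\mathcal N_{(k)}$ to every nonnegative function of $\|y^L_{(k)}(w,g)\|$. The theorem concerns only the separate distributions of $X$ and $Y$, so we may take

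$$X=\|A\|^2,\qquad Y=\|A\omega\|^2,\qquad\text{with }A=J(w,\xi)\text{ independent of }\omega. \tag{11}$$

**(a)** The entries of $\omega$ are independent and centered, so $\mathbb E(Y\mid A)=c_2X$. Thus $\mathbb EY=c_2\mathbb EX$, and

$$\operatorname{var}Y=c_2^2\operatorname{var}X+\mathbb E\operatorname{var}(Y\mid A)\ \ge\ c_2^2\operatorname{var}X. \tag{12}$$

**(b)** Let $M=A^\top A$. Given $A$, the terms of $Y=\sum_iM_{ii}\omega_i^2+2\sum_{i<j}M_{ij}\omega_i\omega_j$ are uncorrelated. Therefore

$$\operatorname{var}(Y\mid A)=(c_4-c_2^2)\sum_iM_{ii}^2+2c_2^2\sum_{i\ne j}M_{ij}^2\ \le\ (\kappa-c_2^2)\|M\|^2\ \le\ (\kappa-c_2^2)X^2, \tag{13}$$

where the last step is $\|A^\top A\|\le\|A\|^2$. Hence $c_2^2X^2\le\mathbb E(Y^2\mid A)\le\kappa X^2$. Now take expectations.

**(c)** Let $\xi_1,\dots,\xi_n$ be the gates of the ReLU layer that $W^k$ feeds. For the last matrix of a residual branch, use the ReLU layer that it reads from. Every input-output path through $W^k$ meets this layer exactly once, at an endpoint of its $W^k$ edge.

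Grouping the columns of $A$ by that endpoint gives $X=\sum_j\xi_jX_j$, where $(X_j)_j$ is independent of $(\xi_j)_j$. Conditioning on the $X_j$ and applying Cauchy–Schwarz,

$$\operatorname{var}X\ge\frac14\sum_j\mathbb EX_j^2\ge\frac1{4n}\Big(\sum_j\mathbb EX_j\Big)^2=\frac{(\mathbb EX)^2}{n}.$$

So $\mathbb EX^2\le(n+1)\operatorname{var}X$. Eqs. 12 and 13 now give $\operatorname{var}Y\le\big(\kappa+n(\kappa-c_2^2)\big)\operatorname{var}X$. ∎

### 7.3 Proof of Theorem 2

We continue with the independent gates $\xi$. Call a random positive semidefinite matrix $H$ *good* if $\mathbb E\|H\|^2\le2\operatorname{var}(\operatorname{tr}H)$. In terms of the quadratic form $q(H)=2(\operatorname{tr}H)^2-\|H\|^2$, this means

$$\mathbb E\,q(H)\ge2(\mathbb E\operatorname{tr}H)^2. \tag{14}$$

Since $\operatorname{tr}M=X$, Eqs. 12 and 13 give Eq. 7 once $M$ is shown to be good. Put $A_l=\partial y^l(w,\xi)/\partial\omega$ and $M_l=A_l^\top A_l$, so that $M=M_L$. Let $n_l$ be the width of layer $l$. We use induction on $l$.

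*Layer $k$.* Let $a$ be the vector that $W^k$ multiplies, and let $N$ be the number of open gates in layer $k$. Then $N$ is binomial with parameters $(n_k,\frac12)$, and is independent of $a$. The open units give $N$ rows of $A_k$ with disjoint supports and norm $\|a\|$, and the other rows vanish. So $\operatorname{tr}M_k=N\|a\|^2$ and $\|M_k\|^2=N\|a\|^4$. Conditioning on $a$,

$$\operatorname{var}(\operatorname{tr}M_k)\ge\frac{n_k}4\,\mathbb E\|a\|^4=\frac12\,\mathbb E\|M_k\|^2.$$

*Layer $l>k$.* Let $C$ stack the matrices $A_{l'}$ of the layers feeding layer $l$, and put $H=C^\top C$. Thus $H=M_{l-1}$ in a vanilla network, and $H=\sum_{k\le l'<l}M_{l'}$ in a DenseNet. Suppose that $H$ is good. With $w_j$ the incoming weights of unit $j$ of layer $l$,

$$M_l=\sum_{j=1}^{n_l}G_j,\qquad G_j=\xi_j\,(C^\top w_j)(C^\top w_j)^\top.$$

Let $\mathbb E'$ denote expectation given the earlier layers. Conditionally, the $G_j$ are i.i.d. with mean $\lambda H$, where $2\lambda$ is the variance of a weight in layer $l$. They have rank at most one, so Jensen's inequality gives

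$$\mathbb E'q(G_j)=\tfrac12\,\mathbb E'\|C^\top w_j\|^4\ge2\lambda^2(\operatorname{tr}H)^2\ge q(\lambda H).$$

For $s\in\{0,1\}$, expanding the quadratic form and using independence,

$$\mathbb E'q(sH+M_l)=q\big((s+n_l\lambda)H\big)+n_l\big(\mathbb E'q(G_1)-q(\lambda H)\big)\ge(s+n_l\lambda)^2q(H).$$

Also, $\mathbb E'\operatorname{tr}(sH+M_l)=(s+n_l\lambda)\operatorname{tr}H$. Hence Eq. 14 passes from $H$ to both $M_l$ and $H+M_l$. This completes the induction in both architectures.

*Optimality.* Take a single ReLU unit with $h=\langle\omega,y^0\rangle$. Then $X$ is a fair coin, $\mathbb EY=c_2/2$ and $\mathbb EY^2=\mathbb Eh^4/2$. Therefore

$$\frac{\mathbb EY^2}{\mathbb EX^2}=\mathbb Eh^4,\qquad \frac{\operatorname{var}Y}{\operatorname{var}X}=2\,\mathbb Eh^4-c_2^2,\qquad \mathbb Eh^4=3c_2^2+(c_4-3c_2^2)\sum_i(y_i^0)^4.$$

With one input, $\mathbb Eh^4=c_4$. With $d$ equal inputs, $\mathbb Eh^4\to3c_2^2$ as $d\to\infty$. So the supremum of $\mathbb Eh^4$ is $\kappa$. The inequalities are invariant under rescaling $\omega$, so scaling the weights by the fan-in does not affect this conclusion. ∎

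### 7.4 Proof of Theorem 3

We again use Eq. 11. Let $D_l$ be the diagonal matrix of the independent gates of block $l$. Put $R_l=W^{l2\top}D_lW^{l1\top}$ and $T_l=I+R_l$. Let $b_1,\dots,b_n$ be the columns of $T_L\cdots T_2W^{12\top}D_1$. The columns of $A$ are the vectors $y^0_ib_j$, so

$$Y=\|T_L\cdots T_2R_1y^0\|^2,\qquad X^2-\|M\|^2=\sum_{i\ne j}S(b_i,b_j),$$

where $S(a,b)=\|a\|^2\|b\|^2-\langle a,b\rangle^2$ is the squared area spanned by $a$ and $b$. Define

$$P=\frac{\mathbb EY^2}{(\mathbb EY)^2},\qquad Q=\frac{\mathbb E(X^2-\|M\|^2)}{(\mathbb EX)^2}.$$

For Gaussian weights, Eq. 13 gives $\mathbb EY^2=c_2^2\,\mathbb E(X^2+2\|M\|^2)$. Hence $\mathbb EX^2/(\mathbb EX)^2=(P+2Q)/3$, and

$$\rho=\frac13-\frac23\cdot\frac{1-Q}{P-1}. \tag{15}$$

*Computing $P$.* For a unit vector $e$, the distribution of $R_le$ is rotation invariant. Its squared norm is distributed as $\frac{2\alpha}{n}\sum_i\xi_i\gamma_i^2$ times an independent $\chi^2_n/n$, where the $\gamma_i$ are independent standard Gaussians. With $p=(1+\frac5n)(1+\frac2n)$, it follows that

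$$\mathbb E\|R_le\|^2=\alpha,\qquad\mathbb E\|R_le\|^4=\alpha^2p,$$

$$\mathbb E\|T_le\|^2=1+\alpha,\qquad\mathbb E\|T_le\|^4=1+2\alpha+\frac{4\alpha}n+\alpha^2p.$$

The blocks are independent, so $\mathbb EY=\alpha(1+\alpha)^{L-1}$ and

$$P=p\left(1+\frac{4\alpha/n+\alpha^2(p-1)}{(1+\alpha)^2}\right)^{L-1}>1. \tag{16}$$

*Computing $Q$.* The quantity $S(a,b)$ is the sum of the squared $2\times2$ minors of the matrix $(a,b)$. In expectation, $D_l$ multiplies it by $1/4$. An $n\times n$ Gaussian matrix with entry variance $\sigma^2$ multiplies it by $n(n-1)\sigma^4$. Therefore $R_l$ multiplies it by $\alpha^2(1-\frac1n)^2$.

A linear map scales all areas in a plane equally, so for $T_l$ it suffices to consider an orthonormal pair $e,f$. The vectors $W^{l1\top}e$ and $W^{l1\top}f$ are independent and symmetric. Negating either $R_le$ or $R_lf$ thus preserves their joint distribution. The cross terms in the expansion of the minors consequently have mean zero, which leaves

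$$\mathbb E\,S(T_le,T_lf)=1+\mathbb E\,S(e,R_lf)+\mathbb E\,S(R_le,f)+\mathbb E\,S(R_le,R_lf)=\Big(1+\alpha-\frac\alpha n\Big)^2.$$

Summing over the $n(n-1)$ pairs $i\ne j$, and using $\mathbb EX=\mathbb EY/c_2=\frac n2(1+\alpha)^{L-1}$, we obtain

$$Q=\Big(1-\frac1n\Big)^2\Big(1-\frac{\alpha}{n(1+\alpha)}\Big)^{2(L-1)}<1. \tag{17}$$

Eqs. 15–17 give $\rho<1/3$. As $n\to\infty$,

$$n(P-1)\to7+(L-1)\frac{4\alpha+7\alpha^2}{(1+\alpha)^2},\qquad n(1-Q)\to2+(L-1)\frac{2\alpha}{1+\alpha}.$$

Substituting into Eq. 15 and letting $L\to\infty$ yields

$$\frac13-\frac23\cdot\frac{2(1+\alpha)}{4+7\alpha}=\frac{\alpha}{4+7\alpha}.\qquad∎$$
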